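# Limits of Tensor Relaxation for Complex Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tensor relaxation replaces a complex form of degree $d$ by its multilinear form. In the algorithms of Jiang, Li and Zhang, returning to the original problem costs a factor $d^d/d!=e^{d-o(d)}$. We study the smallest factor that is valid for all square-free forms in all dimensions. Under unity constraints, we prove that it is at least $d^{\delta}/2$ for an absolute constant $\delta>0$, and at most $\exp(O(\ln^9 d))$. Equivalently, the polarization constants of the polydisc are unbounded but grow at most quasi-polynomially. For the $m$-th roots of unity with fixed $m\ge3$, the factor is $\gamma_m^{d+o(d)}$, where $1/\gamma_m$ is the logarithmic capacity of the regular $m$-gon. For square-free conjugate forms of degree $2d$ under unity constraints, measured against the range of the objective, it is $4^{d+o(d)}$.

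**Keywords:** polynomial optimization, tensor relaxation, polarization constant, roots of unity, logarithmic capacity.

**Mathematics Subject Classification:** 90C26, 90C59, 15A69, 46G25.

## 1 Introduction

A common way to maximize a form of high degree is to relax it to a multilinear form, solve the relaxation approximately, and merge the resulting vectors into one. He et al. [8] developed this method over the reals. Jiang et al. [9] extended it to complex forms whose variables lie on the unit circle or in the $m$-th roots of unity. Their approximation ratios are products of two factors. The first comes from solving the relaxation and depends on the dimension; see Fu et al. [6] for later work on it. The second comes from merging. It equals $d!\,d^{-d}$ for homogeneous polynomials and $(d!)^2(2d)^{-2d}$ for conjugate forms. This paper asks how far the second factor can be improved.

Under unity constraints, the worst gap between a form and its relaxation is the $d$-th polarization constant of the complex space $c_0$. Harris [7] bounded it by
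$$\frac{d^{d/2}(d+1)^{(d+1)/2}}{2^d\,d!}=(e/2)^{d+o(d)},$$
and Tonge [12] showed that it exceeds one for $d=2$. We know of no better published growth bound, and of no published proof that these constants are unbounded. Dimant et al. [5] proved subexponential growth on each fixed finite-dimensional complex space, but their estimates depend on the dimension. The related comparison between the real cube and the torus goes back to Visser [13]; see Castaño-Marín et al. [4] for recent results on inhomogeneous polynomials.

Our main result places the gap under unity constraints between a power of $d$ and a quasi-polynomial in $d$, uniformly in the dimension. We then construct examples showing that an exponential loss is unavoidable for roots of unity and for conjugate forms. The quasi-polynomial bound shows that the bases in these examples are exact.

All lower bounds here concern the relaxation and are not statements of computational hardness. We do not improve the dependence on the dimension, and we leave open whether the gap under unity constraints is polynomially bounded.

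## 2 Models, notations, and organization

Let $\Omega_m$ be the set of $m$-th roots of unity and $\Omega_\infty$ the unit circle. Put $K_m=\operatorname{conv}\Omega_m$, so that $\mathbb D=K_\infty$ is the closed unit disc. A *form* $H$ is a complex homogeneous polynomial of degree $d\ge2$, and $L$ denotes its symmetric multilinear form. We write $\|H\|_K=\max_{x\in K^n}|H(x)|$.

A *conjugate form* is a real-valued function $C(\bar x,x)=L(\bar x,\dots,\bar x,x,\dots,x)$, where $L$ is $2d$-linear and symmetric within each group of $d$ arguments. Either kind of form is *square-free* if the entries of its tensor vanish whenever two indices coincide.

For $3\le m\le\infty$, we consider the following models from [9]:
$$\begin{array}{llll}
(H_m)&\max\limits_{x\in\Omega_m^n}\operatorname{Re}H(x),\qquad&(LH_m)&\max\limits_{x^k\in\Omega_m^n}\operatorname{Re}L(x^1,\dots,x^d),\\[2mm]
(C_\infty)&\max\limits_{x\in\Omega_\infty^n}C(\bar x,x),&(LC_\infty)&\max\limits_{x^k\in\Omega_\infty^n}\operatorname{Re}L(x^1,\dots,x^{2d}).
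\end{array}$$
The optimal value is denoted by $v(\cdot)$, and the corresponding minimum by $\underline v(\cdot)$.

**Definition 2.1** *The relaxation gaps are*
$$\kappa_m(d)=\sup\frac{v(LH_m)}{v(H_m)},\qquad \kappa_C(d)=\sup\frac{v(LC_\infty)}{v(C_\infty)-\underline v(C_\infty)}.$$
*The suprema range over all $n$ and all nonzero square-free objectives, of degree $d$ and $2d$ respectively.*

The proofs of all lemmas are in the appendix.

**Lemma 2.2** *(1) Every form satisfies $\max_{K_m^n}\operatorname{Re}H\ge e^{-6}\|H\|_{K_m}$ and $\max_{\mathbb D^n}\operatorname{Re}H=\|H\|_{\mathbb D}$.*

*(2) The suprema in Definition 2.1 do not change if we drop the square-free assumption and replace each $\Omega_m$ by $K_m$.*

Thus $\kappa_\infty(d)$ is the best constant in $|L(x^1,\dots,x^d)|\le\kappa\|H\|_{\mathbb D}$ for all forms and all $x^k\in\mathbb D^n$.

By definition, no merging procedure can always retain more than a fraction $1/\kappa_m(d)$ of the relaxed value. This fraction can essentially be attained.

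**Proposition 2.3** *Fix $d$, $m$ and $\varepsilon\in(0,1)$. Given a square-free $H$ and $x^1,\dots,x^d\in\Omega_m^n$, one can find in polynomial time $x\in\Omega_m^n$ with*
$$\operatorname{Re}H(x)\ge(1-\varepsilon)\,\kappa_m(d)^{-1}\operatorname{Re}L(x^1,\dots,x^d).$$

*Proof.* Let $m$ be finite. Identify all variables $x_i$ that have the same pattern $(x_i^1,\dots,x_i^d)$. This gives a form $H'$ in $n'\le m^d$ variables whose multilinear form still attains $L(x^1,\dots,x^d)$. By Lemma 2.2(2),
$$\max_{K_m^{n'}}\operatorname{Re}H'\ge\operatorname{Re}L(x^1,\dots,x^d)/\kappa_m(d).$$
By Lemma 2.2(1) and the equivalence of norms in finite dimension, a net of constant size finds this maximum within a factor $1-\varepsilon$. Since $H$ is affine in each variable, we can move the original coordinates one at a time into $\Omega_m$ without decreasing $\operatorname{Re}H$.

For $m=\infty$, first replace each $x^k$ in turn by the best vector in $\Omega_Q^n$, for a large constant $Q$. This retains a fraction $\cos^d(\pi/Q)$ of the value and leaves at most $Q^d$ patterns. Then proceed as before. □

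So for square-free forms, $(1-\varepsilon)/\kappa_m(d)$ can replace $d!\,d^{-d}$ in Theorems 4.3 and 4.5 of [9], with no divisibility condition on $m$ and $d$.

Two of our examples use the following notation. We regard a vector with $Q^d$ coordinates as a function on the group $\Omega_Q^d$, with the $L_2$ structure of the uniform probability measure. Let $\zeta_1,\dots,\zeta_d$ be the coordinate functions, and put
$$\chi_S=\prod_{k\in S}\zeta_k,\qquad \chi=\zeta_1\cdots\zeta_d.$$
If $H(f)=T(f,\dots,f)$ for a multilinear $T$, then $L(\zeta_1,\dots,\zeta_d)$ is the average of $T$ over all orderings of $\zeta_1,\dots,\zeta_d$.

Table 1 lists the results. In it,
$$\gamma_m=\frac{\Gamma(1-1/m)\,\Gamma(1+2/m)}{\Gamma(1+1/m)},\qquad \gamma_3\approx1.369,\quad\gamma_4\approx1.198.$$

**Table 1:** Organization of the paper and the relaxation gaps

| Section | Model | Theorem | Loss in [9] | Relaxation gap |
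|---|---|---|---|---|
| 3.1 | $(H_\infty)$ | 3.2 | $e^{d-o(d)}$ | at least $d^\delta/2$ |
| 3.2 | $(H_\infty)$ | 3.5 | $e^{d-o(d)}$ | at most $\exp(O(\ln^9d))$ |
| 4 | $(H_m)$ | 4.2 | $e^{d-o(d)}$ | $\gamma_m^{d+o(d)}$ |
| 5 | $(C_\infty)$ | 5.1 | $(4e^2)^{d-o(d)}$ | $4^{d+o(d)}$ |

## 3 Homogeneous polynomials with unity constraints

### 3.1 A polynomial lower bound

We work on the group $\Omega_d^d$. Let $V_j$ be the span of the $\chi_S$ with $|S|=j$, and let $\Pi_j$ be the orthogonal projection onto $V_j$.

Multiplying $1$ by $\zeta_1,\dots,\zeta_d$, in any order, passes through $V_1,\dots,V_d$. The next lemma says that the powers of a single function cannot imitate this.

**Lemma 3.1** *There is an absolute integer $A\ge2$ with the following property. If $1\le j\le d/A$, the function $f$ is unimodular, and $\psi\in V_j$, then*
$$\min_{2\le a\le A}\big\|\Pi_{aj}(f^{(a-1)j}\psi)\big\|_2\le(1-1/A)\|\psi\|_2 .$$

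Our example tests the level at random times. It has the shape of an amplitude of a quantum query algorithm, as in [2].

**Theorem 3.2** *There is an absolute constant $\delta>0$ such that $\kappa_\infty(d)\ge d^\delta/2$ for all $d\ge2$.*

*Proof.* Let $r=\lfloor\log_Ad\rfloor$, and let $a_1,\dots,a_r$ be independent and uniform on $\{2,\dots,A\}$. Put $j_0=1$ and $j_s=a_sj_{s-1}$. Define
$$\psi_0=\Pi_1f,\qquad \psi_s=\Pi_{j_s}\big(f^{\,j_s-j_{s-1}}\psi_{s-1}\big),\qquad H(f)=\mathsf E\,\langle f^{\,d-j_r}\psi_r,\chi\rangle .$$
This is a form of degree $d$ in the values of $f$. If its $d$ occurrences of $f$ are replaced by $\zeta_1,\dots,\zeta_d$ in any order, every projection fixes its argument. Hence $L(\zeta_1,\dots,\zeta_d)=1$.

Now let $f$ be unimodular. Since $Aj_{s-1}\le d$, Lemma 3.1 gives
$$\mathsf E\big[\|\psi_s\|_2\ \big|\ a_1,\dots,a_{s-1}\big]\le(1-A^{-2})\|\psi_{s-1}\|_2 .$$
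Therefore $|H(f)|\le(1-A^{-2})^r$, and the maximum principle extends this bound to the polydisc. The claim follows from Lemma 2.2 with $\delta=-\ln(1-A^{-2})/\ln A$. □

### 3.2 A quasi-polynomial upper bound

We shall encode the vectors $x^k$ in a single vector $\rho$ with polynomial entries, and then deform $\rho$ into an ordinary vector. The deformation passes through the following sets of univariate polynomials. Throughout this subsection, $d\ge16$ and $\ell=\ln d$.

**Lemma 3.3** *There are compact convex sets $\Phi_0\subseteq\Phi_1\subseteq\cdots$ of polynomials $\phi(z)=\sum_{k\le d}\phi_kz^k$, each invariant under unimodular scalars and containing the constant $1/4$, with the following properties.*

*(1) There are numbers $c_k$ with $\sum c_k\le2$ and $\sum kc_k\le1$ such that $|\phi_k|\le c_k$ for all $j$ and all $\phi\in\Phi_j$.*

*(2) For $z\in\mathbb D$ we have $|z|-1/d\le\max_{\phi\in\Phi_j}|\phi(z)|\le1+1/d$.*

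*(3) For each $\phi\in\Phi_j$ there are $b_0,b_1\in\mathbb C$ with $\max(|b_0|,|b_1|)=1$ such that*
$$\phi+s(b_1z-b_0)\in\Phi_{j+1}\quad\text{for all complex } |s|\le s_j:=c\,\ell^{-2}(j+1)^{-5/9}.$$
*Here $c>0$ is an absolute constant.*

Give $\mathbb C^n$ the maximum norm and the coordinatewise product. Let $Y$ be a finite-dimensional normed space, and let $X=(X_1,\dots,X_N)$ be commuting indeterminates. On $\mathbb C^n[X]$ and $Y[X]$ we use the norm
$$\Big\|\sum_\alpha r_\alpha X^\alpha\Big\|=\sum_\alpha\|r_\alpha\|,$$
which is submultiplicative on $\mathbb C^n[X]$. A homogeneous map $\mathbf H:\mathbb C^n\to Y$ and its symmetric multilinear map $\mathbf L$ extend to $\mathbb C^n[X]$ by substitution.

**Proposition 3.4** *Suppose that $\mathbf H$ has degree $d$ and $\|\mathbf H(x)\|\le1$ on $\mathbb D^n$. Then every $\rho\in\mathbb C^n[X]$ with $\|\rho\|\le1$ satisfies $\|\mathbf H(\rho)\|\le\exp(O(\ell^9))$, with an absolute implied constant.*

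*Proof.* We may assume $\mathbf H(\rho)\ne0$. For $1/d\le\theta\le1-1/d$, put $t=2\theta(1-\theta)$ and
$$B_j(\theta)=\big\{(1-\theta)^2fz+t\phi(z)+\theta^2g\ :\ f,g\in\mathbb D,\ \phi\in\Phi_j\big\}.$$
Let $M_j(\theta)$ be the maximum of $\|\mathbf H(\eta)\|$ over all $\eta=(p_1(\rho_1),\dots,p_n(\rho_n))$ with $p_i\in B_j(\theta)$. Define
$$G(\theta)=\max_{j\ge0}\big(\ln M_j(\theta)-j\,w(\theta)\big),\qquad w(\theta)=\frac32-\frac1{2\ell}\ln\frac{\theta}{1-\theta}\in[1,2].$$
The $M_j$ are bounded above uniformly in $j$, and are at least $(1-\theta)^{2d}\|\mathbf H(\rho)\|$. So only finitely many $j$ matter, and $G$ is Lipschitz. We show that $G$ cannot decrease by much.

*Step 1: the endpoints.* The lower bound on $M_0$ gives
$$G(1/d)\ge\ln\|\mathbf H(\rho)\|-3. \tag{1}$$
At $\theta=1-1/d$, Lemma 3.3(1) shows that each admissible $\eta$ equals $g+r$, with $g\in\mathbb D^n$ and $\|r\|\le5/d$. For $h^1,\dots,h^k\in\mathbb D^n$, apply Cauchy's estimate to $\mathbf H(g+\sum_a z_ah^a)$ on $|z_a|=1/d$. It gives
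$$\frac{d!}{(d-k)!}\,\|\mathbf L(g,\dots,g,h^1,\dots,h^k)\|\le d^k(1+k/d)^d\le(ed)^k .$$
Expanding $r$ in monomials, we get $\|\mathbf H(g+r)\|\le\sum_k(ed\|r\|)^k/k!\le e^{5e}$. Hence
$$G(1-1/d)\le14. \tag{2}$$

*Step 2: the derivative.* Fix $\theta$ at which $G$ is differentiable. Choose an optimal $j$ and an optimal $\eta$, and write $M=M_j(\theta)$. Optimality of $j$ gives $M_{j+1}(\theta)\le e^2M$.

Let $\Lambda$ be a functional of norm one on $Y[X]$ with $\Lambda(\mathbf H(\eta))=M$. Put
$$D(r)=\frac dM\,\mathbf L(\eta,\dots,\eta,r),$$
and define vectors $\mu_k\in\mathbb C^n$, for $k\ge0$, by
$$\sum_i\mu_{k,i}h_i=\Lambda\big(D(h\rho^k)\big)\qquad(h\in\mathbb C^n).$$
Since $B_j(\theta)$ is convex, each optimal $p_i$ maximizes the linear functional $\sum_k a_kz^k\mapsto\operatorname{Re}\sum_ka_k\mu_{k,i}$ over $B_j(\theta)$. So each of its three summands maximizes this functional over its own set. Put
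$$S=\sum_i\max_{\phi\in\Phi_j}\Big|\sum_k\phi_k\mu_{k,i}\Big| .$$
Now freeze $j$, $\Lambda$ and the choices of $f,\phi,g$, and let $\theta$ vary. The function $\ln\operatorname{Re}\Lambda(\mathbf H(\eta))-jw$ touches $G$ from below. Their derivatives therefore agree:
$$G'(\theta)=2(1-\theta)\big(S-\|\mu_1\|_1\big)+2\theta\big(\|\mu_0\|_1-S\big)+\frac j{\ell t}. \tag{3}$$

*Step 3: an approximate recurrence.* For any $\sigma\in\mathbb C^n[X]$ and $k\ge0$,
$$\sup_{h\in\mathbb D^n}\|D(h\sigma\rho^k)\|\le\sup_{h\in\mathbb D^n}\|D(h\sigma)\|. \tag{4}$$
Indeed, $h\rho^k=\sum_\alpha h_\alpha X^\alpha$ with $\sum_\alpha\|h_\alpha\|\le1$, and $D$ commutes with multiplication by $X^\alpha$, which is an isometry.

Let $h\in\mathbb D^n$. The element $\eta+sth/4$ comes from polynomials in $(1+|s|)B_j(\theta)$. Cauchy's estimate on $|s|=1/d$ gives $\|D(h)\|\le4ed/t$. By (4),
$$\|\mu_k\|_1\le11d/t\qquad(k\ge0). \tag{5}$$

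Next apply Lemma 3.3(3) in each coordinate. This gives $b_0,b_1\in\mathbb C^n$ such that $\eta+sth(b_1\rho-b_0)$ is admissible for $M_{j+1}(\theta)$ whenever $|s|\le s_j$. Cauchy's estimate and (4) give
$$\|b_1\mu_{k+1}-b_0\mu_k\|_1\le\frac{e^2}{ts_j}\qquad(k\ge0). \tag{6}$$

*Step 4: the ratio can be taken in the disc.* We claim that some $\lambda\in\mathbb D^n$ satisfies
$$\|\mu_{k+1}-\lambda\mu_k\|_1\le\Delta:=\frac{(2+\ell)e^2}{ts_j}+\frac{11}t\qquad(k\ge0). \tag{7}$$
Fix a coordinate, omit its index, and put $\epsilon_k=|b_1\mu_{k+1}-b_0\mu_k|$. If $|b_1|=1$, take $\lambda=b_0/b_1$, so that $|\mu_{k+1}-\lambda\mu_k|=\epsilon_k$.

Otherwise $|b_0|=1$. Write $b_1/b_0=r\bar\lambda$ with $0\le r<1$ and $|\lambda|=1$. Then $|\mu_k|\le r|\mu_{k+1}|+\epsilon_k$ for all $k$. Iterating this $d$ times and using $(1-r)r^{a-1}\le1/a$, we get
$$|\mu_{k+1}-\lambda\mu_k|\le\epsilon_k+(1-r)|\mu_{k+1}|\le\epsilon_k+\sum_{a=1}^d\frac{\epsilon_{k+a}}a+\frac{|\mu_{k+d+1}|}d .$$
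Summing over the coordinates and using (5) and (6) proves (7).

*Step 5: conclusion.* By (7), $\|\mu_k-\lambda^k\mu_0\|_1\le k\Delta$. Lemma 3.3(1) then gives
$$\Big|S-\sum_i|\mu_{0,i}|\max_{\phi\in\Phi_j}|\phi(\lambda_i)|\Big|\le\Delta .$$
Since $\|\mu_0\|_1/d\le\Delta$, Lemma 3.3(2) implies
$$\|\mu_1\|_1-3\Delta\le S\le\|\mu_0\|_1+2\Delta .$$
Substituting in (3), we obtain
$$G'(\theta)\ge-6\Delta+\frac j{\ell t}\ge-\frac{O(\ell^4)(j+1)^{5/9}-j}{\ell t}\ge-\frac{O(\ell^8)}t .$$
The last step uses $ay^{5/9}-y\le a^{9/4}$ for $a,y\ge0$. The integral of $1/t$ over $[1/d,1-1/d]$ is at most $\ell$. Together with (1) and (2), this proves the proposition. □

**Theorem 3.5** *We have $\kappa_\infty(d)\le\exp(O(\ln^9d))$.*

*Proof.* Let $\|H\|_{\mathbb D}=1$ and $x^1,\dots,x^d\in\mathbb D^n$. Put $N=d^2$. Take one block of variables $y_I\in\mathbb C^n$ for each $d$-element subset $I$ of $\{1,\dots,N\}$. Define $\mathbf H(y)=(H(y_I))_I$, with the maximum norm on the target.

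Let $y^k_I=x^a$ if $k$ is the $a$-th smallest element of $I$, and let $y^k_I=0$ if $k\notin I$. Then $\rho=N^{-1}\sum_ky^kX_k$ has norm at most one. In $\mathbf H(\rho)$, the coefficient of $\prod_{k\in I}X_k$ has $I$-th entry $d!\,N^{-d}L(x^1,\dots,x^d)$. Hence
$$\|\mathbf H(\rho)\|\ge\binom Nd\frac{d!}{N^d}\,|L(x^1,\dots,x^d)|\ge\frac12|L(x^1,\dots,x^d)|.$$
Now apply Proposition 3.4. □

## 4 Homogeneous polynomials in the m-th roots of unity

Let $K\subset\mathbb C$ be compact and convex, with more than one point. Let $\Psi(w)=cw+O(1)$, with $c>0$, map $\{|w|>1\}$ conformally onto $\mathbb C\setminus K$. The number $c=\operatorname{cap}(K)$ is the logarithmic capacity of $K$.

For $K_m$, the Schwarz–Christoffel formula gives
$$\Psi(w)=cw\;{}_2F_1\big(-\tfrac2m,-\tfrac1m;1-\tfrac1m;w^{-m}\big).$$
Since $\Psi(1)=1$, Gauss's summation formula yields $\operatorname{cap}(K_m)=1/\gamma_m$.

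For a form $P$ with symmetric tensor $\mathcal F$, and square matrices $A_1,\dots,A_n$ that need not commute, put
$$P(A)=\sum_{i_1,\dots,i_d}\mathcal F_{i_1\cdots i_d}A_{i_1}\cdots A_{i_d}.$$

**Lemma 4.1** *For all large $d$, there is a form $P$ of degree $d$ in $n=\lceil\sqrt d\,\rceil$ variables with $\|P\|_{\mathbb D}=1$ such that*
$$\|P(A)\|\le\operatorname{cap}(K)^d\exp\big(O_K(\sqrt d\,\ln^2d)\big)$$
*in operator norm, for all normal matrices $A_1,\dots,A_n$ with spectra in $K$.*

The form $P$ is large at a point of the torus, which need not be feasible for $(LH_m)$. The matrices let us reproduce that value using roots of unity only.

**Theorem 4.2** *For fixed finite $m\ge3$ and $d\to\infty$,*
$$\gamma_m^d\exp\big(-O_m(\sqrt d\,\ln^2d)\big)\le\kappa_m(d)\le\gamma_m^d\exp\big(O(\ln^9d)\big).$$

*Proof.* For the lower bound, take $P$ from Lemma 4.1 with $K=K_m$. Choose $z\in\Omega_\infty^n$ with $P(z)=1$.

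We work on the group $\Omega_m^d$. Let $U_i$ be the unitary operator that multiplies each $\chi_S$ by $z_i^{|S|}$ and fixes all other characters. Let $M_f$ be multiplication by $f$, and define
$$A_i(f)=U_iM_fU_i^{-1},\qquad H(f)=\langle P(A(f))1,\chi\rangle .$$
For $k\notin S$ we have $A_i(\zeta_k)\chi_S=z_i\chi_{S\cup\{k\}}$. So substituting $\zeta_1,\dots,\zeta_d$ in any order gives the value $P(z)$. Thus $L(\zeta_1,\dots,\zeta_d)=1$, and each $\zeta_k$ has entries in $\Omega_m$.

If $f$ takes values in $K_m$, each $A_i(f)$ is normal with spectrum in $K_m$. Lemma 4.1 then bounds $\|H\|_{K_m}$, and Lemma 2.2(2) gives the lower bound.

For the upper bound, we use the classical maximum principle argument, which for a segment gives an inequality of Visser's type [13]. Let $H$ be any form and let $z$ have unimodular entries. The function
$$w\mapsto w^{-d}H\big(\Psi(wz_1),\dots,\Psi(wz_n)\big)$$
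is holomorphic for $|w|>1$, including at infinity, where it equals $\gamma_m^{-d}H(z)$. Its boundary values have modulus at most $\|H\|_{K_m}$. Hence $\|H\|_{\mathbb D}\le\gamma_m^d\|H\|_{K_m}$. By Lemma 2.2, $\kappa_m(d)\le e^6\gamma_m^d\kappa_\infty(d)$, and Theorem 3.5 completes the proof. □

## 5 Conjugate forms with unity constraints

For conjugate forms, the relevant set is the range $[0,1]$ of $|x_i|^2$ on the disc. Its capacity is $1/4$.

**Theorem 5.1** *As $d\to\infty$,*
$$4^d\exp\big(-O(\sqrt d\,\ln^2d)\big)\le\kappa_C(d)\le4^d\exp\big(O(\ln^9d)\big).$$

*Proof.* By Lemma 2.2(2), we may work with arbitrary conjugate forms on $\mathbb D^n$. Since $C(0,0)=0$, the difference between the maximum and the minimum of $C$ lies between $\max|C|$ and $2\max|C|$.

For the lower bound, apply Lemma 4.1 with $K=[0,1]$ and $1\times1$ matrices. Choose $z\in\Omega_\infty^n$ with $P(z)=1$. Write $P=P_1+\boldsymbol iP_2$, where $P_1$ and $P_2$ have real coefficients. One of them, say $P_s$, satisfies $|P_s(z)|\ge1/2$. Define
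$$C(\bar x,x)=P_s(|x_1|^2,\dots,|x_n|^2).$$
Since $|P_s|\le|P|$ at real points, $\max|C|\le4^{-d}\exp(O(\sqrt d\ln^2d))$. On the other hand,
$$L(u,\dots,u,y,\dots,y)=P_s(u_1y_1,\dots,u_ny_n).$$
Taking $u=(1,\dots,1)$ and $y=z$, and rotating one argument, gives $v(LC_\infty)\ge1/2$.

For the upper bound, apply the definition of $\kappa_\infty(d)$ to each group of $d$ arguments. This gives
$$v(LC_\infty)\le\kappa_\infty(d)^2\max_{x,y\in\mathbb D^n}|L(\bar x,\dots,\bar x,y,\dots,y)| .$$
For $|\lambda|=1$, evaluate $C$ at $(x+\lambda y)/2\in\mathbb D^n$. The Fourier coefficient of $\lambda^d$ is $4^{-d}L(\bar x,\dots,\bar x,y,\dots,y)$, and its modulus is at most $\max|C|$. Hence $\kappa_C(d)\le4^d\kappa_\infty(d)^2$, and Theorem 3.5 applies. □

## A Proofs of the lemmas

**Proof of Lemma 2.2.** (1) Let $x\in K_m^n$ attain $\|H\|_{K_m}$. Choose $|\varphi|\le\pi/d$ with $H(e^{\boldsymbol i\varphi}x)=|H(x)|$. This settles the case $m=\infty$. For finite $m$, checking the vertices gives
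$$e^{\boldsymbol i\varphi}K_m\subseteq\big(1+|\varphi|\tan(\pi/m)\big)K_m.$$
Rescaling therefore costs at most $(1+\sqrt3\pi/d)^d\le e^6$.

(2) A square-free objective is real-affine in each variable, so its extreme values on $\Omega_m^n$ and $K_m^n$ agree. The same holds for the relaxations.

For the converse we use a standard duplication of variables, as in [4]. Given any symmetric tensor $\mathcal F$, take $B$ copies of each variable and put
$$\tilde L(y^1,\dots,y^d)=B^{-d}\sum_{i_1,\dots,i_d}\mathcal F_{i_1\cdots i_d}\sum_{b_1,\dots,b_d\ \text{distinct}}y^1_{i_1b_1}\cdots y^d_{i_db_d}.$$
This tensor is symmetric and square-free. On the polydisc, $\tilde L$ differs from $L$ evaluated at the averages of the copies by at most $d^2B^{-1}\sum|\mathcal F_{i_1\cdots i_d}|$. Averaging maps $K_m^{nB}$ onto $K_m^n$, so all the optimal values converge as $B\to\infty$. For conjugate forms, use $2d$ distinct copy indices. □

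**Proof of Lemma 3.1.** We compare one translation with its double, in the spirit of the subadditivity argument of Kindler and O'Donnell [10].

Suppose that every $A$ admits a counterexample $(d,j,f,\psi)$, normalized so that $\|\psi\|_2=1$. All limits below are taken as $A\to\infty$. Put $K=\lfloor\sqrt A\rfloor j$ and $F=f^K$. For each fixed $k\ge1$, the distance from $F^k\psi$ to $V_{j+kK}$ tends to zero.

Fix $\lambda>0$. Since $K\le d$ and $K\to\infty$, we can choose an integer multiple $\epsilon$ of $2\pi/d$ with $K\epsilon^2/2\to\lambda$. Then $j\epsilon^2\to0$. Let $h$ be uniform on $\{e^{\pm\boldsymbol i\epsilon}\}^d$, and put $(T_hu)(x)=u(hx)$. The contraction $\mathsf ET_h$ acts on $V_s$ as multiplication by $\cos^s\epsilon$. Hence
$$\mathsf E\|T_h\psi-\psi\|_2^2\to0,\qquad \mathsf E\langle T_h(F^k\psi),F^k\psi\rangle\to e^{-k\lambda}. \tag{8}$$
It follows that $\mathsf E\int(\bar F\,T_hF)^k|\psi|^2\to e^{-k\lambda}$. On the unit circle we have the uniformly convergent series
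$$|1-z|=\frac8\pi\sum_{k\ge1}\frac{1-\operatorname{Re}z^k}{4k^2-1}.$$
Consequently,
$$\mathsf E\int|T_hF-F|\,|\psi|^2\ \to\ R(\lambda):=\frac8\pi\sum_{k\ge1}\frac{1-e^{-k\lambda}}{4k^2-1}.$$
With $h^2$ in place of $h$, the limit is $R(4\lambda)$. The triangle inequality and a translation give
$$\int|T_{h^2}F-F|\,|\psi|^2\le\int|T_hF-F|\,\big(|\psi|^2+|T_h^{-1}\psi|^2\big).$$
By the first limit in (8), $R(4\lambda)\le2R(\lambda)$ for every $\lambda>0$. But $R(\lambda)\sim\frac2\pi\lambda\ln(1/\lambda)$ as $\lambda\to0$, so $R(4\lambda)/R(\lambda)\to4$. This is a contradiction. □

**Proof of Lemma 3.3.** We first construct a polynomial with a sharp peak at $1$. The use of dyadic powers is suggested by phase estimation [11]. Put $J=\lceil\log_2d\rceil\ge4$, $\epsilon=1/(2\pi J)$ and
$$W(z)=1-\frac1J\sum_{l=0}^{J-1}2^{-l}\big(1-z^{2^l}\big)=\sum_kw_kz^k .$$
Then $w_k\ge0$, $w_0\ge1/2$ and $\sum w_k=\sum kw_k=1$. In particular, Bernoulli's inequality gives $W(r)\ge r$ on $[0,1]$. We claim that
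$$|W(z)|+\epsilon|z-1|\le1+1/d\qquad(z\in\mathbb D). \tag{9}$$
By subharmonicity it suffices to take $z=e^{\boldsymbol i\varphi}$ with $|\varphi|\le\pi$. The claim is clear if $|\varphi|\le\pi2^{-J}$. Otherwise, choose $l<J$ with $\pi/2<2^l|\varphi|\le\pi$. Then
$$1-|W(z)|^2=\sum_{k<k'}w_kw_{k'}|z^k-z^{k'}|^2\ge w_0w_{2^l}\big|1-z^{2^l}\big|^2\ge\frac{|\varphi|}{\pi J}.$$
Thus $1-|W(z)|\ge\epsilon|\varphi|$, which proves (9).

Put $x_k=k^{-5/9}/12$ and $a_j=2\exp(-7\sum_{k=1}^jx_k^2)$. Since $\sum k^{-10/9}\le10$, we have $a_j\in[1,2]$. Define
$$\omega(q)=d^{\,|q|^2-1},\qquad E_j=\{(u,q)\in\mathbb C^2:\ |u|^2+a_j\omega(q)\le1\}.$$
The $E_j$ are increasing compact convex subsets of $\mathbb D^2$. Let $\Phi_j$ be the convex hull of the polynomials
$$\tfrac12\big[\alpha W(\bar\lambda z)+u+\epsilon q(z-\lambda)\big],\qquad|\alpha|=|\lambda|=1,\quad(u,q)\in E_j. \tag{10}$$
This set is invariant under unimodular scalars. Averaging over $\alpha=\pm1$ with $(u,q)=(1/2,0)$ shows that it contains $1/4$.

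Property (1) holds with $c_0=(w_0+1+\epsilon)/2$, $c_1=(w_1+\epsilon)/2$, and $c_k=w_k/2$ for $k\ge2$.

The upper bound in (2) follows from (9). For the lower bound, take $\alpha=1$, $\bar\lambda z=|z|$, $q=0$ and $u=1-2/d$.

For (3), first consider a polynomial (10) with $(u,q)$ on the boundary of $E_j$. Write $\nu=a_j\omega(q)=1-|u|^2$. For $x:=\ell|s|\le x_{j+1}$, put
$$u'=u-s\ell\nu\bar q,\qquad q'=q+s\bar u,\qquad y=2\ell\operatorname{Re}(s\bar u\bar q).$$
Then $|y|\le2x$, and expanding the squares gives
$$|u'|^2\le1-\nu(1+y-x^2),\qquad\omega(q')\le\omega(q)\,e^{y+x^2}.$$
Since $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, we have $1+y-x^2\ge e^{y-6x^2}$. Also $a_{j+1}\le a_je^{-7x^2}$. Together these show that $(u',q')\in E_{j+1}$.

This move changes the polynomial by $\frac s2(\beta_1z-\beta_0)$, where
$$\beta_1=\epsilon\bar u,\qquad\beta_0=\lambda\beta_1+\ell\nu\bar q.$$
We have $|\beta_0|+|\beta_1|\ge\max(\epsilon|u|,\ \ell\nu|q|)\ge\epsilon/2$. Indeed, if $|u|<1/2$, then $\nu>3/4$ and $\omega(q)>3/8$, so $|q|^2\ge1/2$ and $\ell\nu|q|\ge1$.

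A general $\phi\in\Phi_j$ is a convex combination of such boundary polynomials. For one of the two coefficients $\beta_0,\beta_1$, the average modulus is at least $\epsilon/4$. Multiply $s$ by a unimodular number in each term so that this coefficient becomes nonnegative. The combined direction then has a coefficient of modulus at least $\epsilon/8$. After normalizing the direction, we obtain (3) for all $|s|\le\epsilon x_{j+1}/(8\ell)$. □

**Proof of Lemma 4.1.** *Choice of $P$.* For a form $P$ of degree $d$, expand
$$P(\Psi(w_1),\dots,\Psi(w_n))=\sum_{\beta\in\mathbb Z^n}p_\beta w^\beta .$$
Only indices $\beta\ge0$ will matter, and for these $p_\beta=0$ when $|\beta|>d$.

Put $J=\lceil2n\ln d\rceil$. We require $p_\beta=0$ for all $\beta\ge0$ with $|\beta|\le d-J$. The number of these linear conditions is
$$\binom{d-J+n}n\le\Big(1-\frac J{d+n}\Big)^n\binom{d+n}n\le\frac1d\binom{d+n}n<\binom{d+n-1}{n-1}.$$
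The last number is the dimension of the space of forms. So there is a solution with $\|P\|_{\mathbb D}=1$. Cauchy's estimate on $|w_i|=d$ bounds the remaining coefficients with $\beta\ge0$:
$$|p_\beta|\le(cd+O_K(1))^d\,d^{-|\beta|}=O_K(c^dd^J). \tag{11}$$

*A kernel for the matrices.* We apply Pólya's continuation of the Borel transform [3, Chapter 5] to the symmetrized calculus of [1]. Let $A^{(\alpha)}$ be the average over all orderings of the product with $\alpha_i$ factors $A_i$. For large $|u_i|$, put
$$R(u)=\sum_{\alpha\ge0}A^{(\alpha)}\prod_iu_i^{-\alpha_i-1}.$$
Then $P(A)=(2\pi\boldsymbol i)^{-n}\oint P(u)R(u)\,du$ over large contours.

Let $h(\nu)=\max_{x\in K}\operatorname{Re}(\nu x)$. For unimodular $\nu_1,\dots,\nu_n$, consider
$$\int_{\mathbb R_+^n}\exp\Big(\sum_it_i\nu_i(A_i-u_i)\Big)\prod_i\nu_i\,dt_i .$$
The Hermitian part of $\nu_iA_i$ is at most $h(\nu_i)$. So this integral is holomorphic on the product of the half-planes $\operatorname{Re}(\nu_iu_i)>h(\nu_i)$, and its norm is at most $\prod_i(\operatorname{Re}(\nu_iu_i)-h(\nu_i))^{-1}$. Termwise integration shows that it equals $R(u)$ when all $\operatorname{Re}(\nu_iu_i)$ are large.

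Two such half-planes are either disjoint, or meet in a convex set on which both real parts can be made arbitrarily large. The integrals therefore agree on overlaps. Since $K$ is convex, they extend $R$ to $(\mathbb C\setminus K)^n$, with
$$\|R(u)\|\le\prod_i\operatorname{dist}(u_i,K)^{-1}.$$

*The estimate.* Koebe's quarter theorem gives $\operatorname{dist}(\Psi(w),K)\ge\frac14(|w|-1)|\Psi'(w)|$. Thus
$$\tilde R(w)=R(\Psi(w_1),\dots,\Psi(w_n))\prod_iw_i\Psi'(w_i)$$
has norm at most $\prod_i4|w_i|/(|w_i|-1)$. It follows that $\tilde R(w)=\sum_{\beta\ge0}R_\beta w^{-\beta}$. Cauchy's estimate on $|w_i|=1+1/d$ gives $\|R_\beta\|\le e(4d+4)^n$ for $|\beta|\le d$.

Substituting $u_i=\Psi(w_i)$ in the contour integral yields $P(A)=\sum_{\beta\ge0}p_\beta R_\beta$. This sum has at most $(d+1)^n$ nonzero terms. By (11),
$$\|P(A)\|=O_K\big(c^dd^J(d+1)^n(4d+4)^n\big)\le c^d\exp\big(O_K(\sqrt d\,\ln^2d)\big).\qquad\square$$
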